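\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Cad}{\mathcal{C}_{ad}}
\newcommand{\wstar}{\overset{*}{\rightharpoonup}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A short convergence proof for a descent algorithm]
{A short convergence proof for a descent algorithm for the optimal control of
ReLU neural network informed PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
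We give a short, self-contained proof of the convergence theorem of Dong,
Hinterm\"uller and Papafitsoros for their descent algorithm. The algorithm
treats the box-constrained optimal control of a semilinear elliptic equation
whose nonlinearity is a monotone ReLU network. We take its subproblems to be
solved to global optimality, with the exact derivative whenever the state meets
the kinks of the network only on a null set. Examples show that neither
Karush--Kuhn--Tucker points nor the formal chain-rule derivative would suffice.
The proof rests on a fixed point argument that bounds the residual of the
$C$-stationarity system by the violation of $B$-stationarity. It takes no limits
in regularized optimality systems, and it yields $C$-stationarity also in the
case where the original theorem asserts weak stationarity.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}

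This paper concerns the optimal control problem
\begin{equation}\label{P}\tag{$P_{\cN}$}
\begin{aligned}
&\text{minimize}\quad J(y,u):=\tfrac12\|y-g\|_{L^2(\Omega)}^2
 +\tfrac{\alpha}{2}\|u\|_{L^2(\Omega)}^2
 \quad\text{over }(y,u)\in H_0^1(\Omega)\times\Cad,\\
&\text{subject to}\quad -\Delta y+\cN(\cdot,y)=u\quad\text{in }\Omega .
\end{aligned}
\end{equation}
The data are a bounded Lipschitz domain $\Omega\subset\R^d$, a target
$g\in L^2(\Omega)$, a weight $\alpha>0$, and the box
$\Cad=\{u\in L^2(\Omega): u_a\le u\le u_b\}$ with bounds $u_a<u_b$ in
$L^\infty(\Omega)$. The nonlinearity $\cN:\R^d\times\R\to\R$ is a ReLU network
that is nondecreasing in its last argument. Every control thus has a unique
state $S(u)$, but the reduced objective $\cJ(u):=J(S(u),u)$ is in general only
directionally differentiable.

Optimality systems for nonsmooth control problems are traditionally derived by
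smoothing the state equation and passing to the limit; see \cite{Barbu},
\cite{CCMW} for $\cN(\cdot,y)=\max(y,0)$, and \cite{DHPV} for \eqref{P}. Dong,
Hinterm\"uller and Papafitsoros \cite{DHP} proposed a descent algorithm for
\eqref{P}, modelled on the bundle-free method of Hinterm\"uller and Surowiec
\cite{HS}. Their main result, \cite[Theorem 4.14]{DHP}, identifies the type of
stationarity that the algorithm reaches in each of its regimes. The argument in
\cite{DHP} is the only one known to us. It first shows that the search
directions tend to zero. It then passes to the limit in the Karush--Kuhn--Tucker
(KKT) systems of the subproblems, separately along smooth and nonsmooth
iterates. For the regime in which the line search fails infinitely often, it
refers to the regularization analysis of \cite{DHPV}.

We work instead with a single number, the gap
\begin{equation}\label{gap}
\theta(u):=\sup_{v\in\Cad}\,\bigl(-\cJ'(u;v-u)\bigr),\qquad u\in\Cad,
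\end{equation}
which is familiar from the conditional gradient method \cite{FW}. A fixed point
argument shows that every admissible $u$ satisfies the $C$-stationarity system
up to a residual of at most $(\theta(u)/\alpha)^{1/2}$. The algorithm enters
only through comparisons of objective values, which show that the gap vanishes
or tends to zero. No limit of derivatives of smoothed networks has to be
identified, so their possible lack of monotonicity plays no role.

We obtain all conclusions of \cite[Theorem 4.14]{DHP}, with weak stationarity
improved to $C$-stationarity. Here, solving a subproblem means finding a global
minimizer, and the exact derivative of $S$ is used when the state meets the
kinks of $\cN$ only on a null set. Both conventions are taken from the analysis
in \cite{DHP}; see Remark~\ref{rem:reading}. Beyond elementary functional
analysis we use only the Browder--Minty theorem and the fixed point theorem of
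Kakutani, Fan and Glicksberg. No result of \cite{DHP} or \cite{DHPV} is assumed.

Several ingredients are not new. The estimates of Sections~\ref{sec:nets} and
\ref{sec:pde} are essentially in \cite{CCMW,DHP,DHPV}, and we include short
proofs. Our use of the Armijo rule, and of the projection formula to obtain
strong convergence, is standard and also appears in \cite{DHP}. The closest
precedent we know for the fixed point argument is due to Harder \cite{Harder},
who constructs multipliers for finite-dimensional complementarity-constrained
programs with the Poincar\'e--Miranda theorem.

\subsection{Structure of the paper}
Section~\ref{sec:nets} introduces the two smoothings that the algorithm uses.
Section~\ref{sec:control} relates the gap to stationarity, without reference to
any algorithm. In Section~\ref{sec:algorithm} we state the algorithm and prove
the convergence theorem. We close with two examples on the above conventions,
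which are not part of the proof.

\section{ReLU neural networks and their smoothings}\label{sec:nets}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of
$L^2(\Omega)$, and $\mathfrak m$ for Lebesgue measure. The norm of
$H_0^1(\Omega)$ is $\|\nabla\cdot\|$, and all PDEs are understood weakly in this
space. The letter $C$ denotes constants that depend only on the fixed data.

Let $\sigma(t)=\max(t,0)$, applied componentwise to vectors. The network has the
form
\[
\cN=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1,
\qquad T_\ell(w)=W_\ell w+b_\ell .
\]
It is Lipschitz, say with constant $\Lambda$, and each $\cN(x,\cdot)$ is
piecewise affine with finitely many kinks. Let $\cN'_\pm(x,t)\in[0,\Lambda]$ be
its right and left derivatives in $t$. The Clarke generalized gradient
$\partial\cN(x,t)$ is the closed interval with these endpoints, so
\begin{equation}\label{nested}
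\partial\cN(x,t')\subset\partial\cN(x,t)
\quad\text{for all $t'$ sufficiently close to $t$.}
\end{equation}
The directional derivative $\cN'(x,t;s)$ of $\cN(x,\cdot)$ equals
$\cN'_+(x,t)s$ for $s\ge0$ and $\cN'_-(x,t)s$ for $s<0$. By the chain rule, it
is the output at $(0,s)$ of a network with the same weights and no biases. In
that network a neuron acts as the identity, as zero, or as $\sigma$, according
to whether its input in the evaluation of $\cN(x,t)$ is positive, negative, or
zero.

Fix functions $\sigma_\epsilon\in C^1(\R)$ such that
$\omega(\epsilon):=\sup_{\R}|\sigma_\epsilon-\sigma|$ is finite and tends to
zero as $\epsilon\to0$, for instance the canonical smoothings used in
\cite{DHP}. Replacing $\sigma$ by $\sigma_\epsilon$ in the two networks above
defines $\cN_\epsilon(x,t)$ and $\mathcal D_\epsilon(x,t;s)$, respectively. The
superposition operators of $\cN$, $\cN'$ and $\mathcal D_\epsilon$ are written
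$N(y)$, $N'(y;z)$ and $D_\epsilon(y;z)$.

Since $|\sigma_\epsilon(t)-\sigma(t')|\le\omega(\epsilon)+|t-t'|$, each layer
turns an error $e$ into an error of at most $C(e+\omega(\epsilon))$. Hence, at
all arguments,
\begin{equation}\label{uniform}
|\cN_\epsilon-\cN|\le C\omega(\epsilon),\qquad
|\mathcal D_\epsilon-\cN'|\le C\omega(\epsilon).
\end{equation}

\section{The optimal control problem and a stationarity estimate}
\label{sec:control}

\subsection{Basic facts}\label{sec:pde}

We use the following theorem of Kakutani, Fan and Glicksberg
\cite{Fan,Glicksberg}. \emph{Let $K$ be a nonempty compact convex subset of a
Hausdorff locally convex space, and let $\Phi:K\rightrightarrows K$ have a
closed graph and nonempty convex values. Then $\zeta\in\Phi(\zeta)$ for some
$\zeta\in K$.} For continuous single-valued maps this is Schauder's theorem.

\begin{lemma}\label{lem:stability}
Let $F:\Omega\times\R\to\R$ be measurable in the first variable, and
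nondecreasing and uniformly Lipschitz in the second, with
$F(\cdot,0)\in L^2(\Omega)$.
\begin{enumerate}
\item[(i)] For $f\in L^2(\Omega)$, the equation $-\Delta z+F(\cdot,z)=f$ has a
unique solution $S_F(f)$, and
\begin{equation}\label{stab}
\|S_F(f)-S_F(f')\|_{H_0^1}\le\|f-f'\|_{H^{-1}}\le C\|f-f'\|.
\end{equation}
Moreover, $f_n\rightharpoonup f$ in $L^2(\Omega)$ implies $S_F(f_n)\to S_F(f)$
in $H_0^1(\Omega)$.
\item[(ii)] If $\tilde F$ is a Carath\'eodory function with
$|\tilde F-F|\le\rho$, then $-\Delta z+\tilde F(\cdot,z)=f$ has a solution, and
every solution satisfies $\|z-S_F(f)\|\le C\rho$.
\end{enumerate}
The constants depend only on $\Omega$.
\end{lemma}

\begin{proof}
(i) The operator is continuous and strongly monotone from $H_0^1(\Omega)$ to
$H^{-1}(\Omega)$, hence bijective by the Browder--Minty theorem. Testing the
difference of two equations with the difference of their solutions gives
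\eqref{stab}. The last claim holds because $L^2(\Omega)$ embeds compactly in
$H^{-1}(\Omega)$.

(ii) The solutions are the fixed points of
$z\mapsto S_F\bigl(f+F(\cdot,z)-\tilde F(\cdot,z)\bigr)$. This map is continuous
on $L^2(\Omega)$. By \eqref{stab}, its values lie in the closed $H_0^1$-ball of
radius $C\rho$ around $S_F(f)$. This ball is convex and compact in
$L^2(\Omega)$, so Schauder's theorem applies.
\end{proof}

In particular $S=S_{\cN}$ is Lipschitz, and $\cJ$ is locally Lipschitz on
$L^2(\Omega)$. For nonnegative $\zeta\in L^\infty(\Omega)$, let $p(u,\zeta)$ be
the solution of the adjoint equation
\begin{equation}\label{adjoint}
-\Delta p+\zeta p=S(u)-g .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $u\in\Cad$ and $y=S(u)$.
\begin{enumerate}
\item[(i)] For $h\in L^2(\Omega)$, the directional derivative $S'(u;h)$ exists
and is the solution $z$ of $-\Delta z+N'(y;z)=h$. Thus
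$\cJ'(u;h)=\ip{y-g}{S'(u;h)}+\alpha\ip{u}{h}$. Both $S'(u;\cdot)$ and
$\cJ'(u;\cdot)$ are Lipschitz on $L^2(\Omega)$, with a constant $M$ independent
of $u$.
\item[(ii)] If $u_n\rightharpoonup u$ in $L^2(\Omega)$ and
$0\le\zeta_n\wstar\zeta$ in $L^\infty(\Omega)$, then
$p(u_n,\zeta_n)\to p(u,\zeta)$ in $H_0^1(\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:stability} with $F(x,s)=\cN'(x,y(x);s)$ provides $z$ and its
Lipschitz dependence on $h$. For $t>0$ we have
\[
y+tz=S(u+th+r_t),\qquad r_t:=N(y+tz)-N(y)-tN'(y;z).
\]
Dominated convergence gives $\|r_t\|=o(t)$, so $S(u+th)=y+tz+o(t)$ by
\eqref{stab}. The constant $M$ is uniform because $\Cad$ and $S(\Cad)$ are
bounded.

(ii) The function $p=p(u,\zeta)$ satisfies
$-\Delta p+\zeta_np=y-g+(\zeta_n-\zeta)p$. Hence \eqref{stab}, with
$F(x,s)=\zeta_n(x)s$, gives
\[
\|p(u_n,\zeta_n)-p\|_{H_0^1}\le\|S(u_n)-y-(\zeta_n-\zeta)p\|_{H^{-1}} .
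\]
The function on the right tends to zero weakly in $L^2(\Omega)$, and therefore
strongly in $H^{-1}(\Omega)$.
\end{proof}

\subsection{From the gap to stationarity}

Let $P$ be the $L^2$-projection onto $\Cad$, and let $T_{\Cad}(u)$ be the
closure of the cone generated by $\Cad-u$. Put
\[
Z(u):=\{\zeta\in L^\infty(\Omega):
\zeta(x)\in\partial\cN(x,S(u)(x))\text{ for a.e. }x\in\Omega\}.
\]
This is a nonempty order interval in $L^\infty(\Omega)$. It is therefore convex,
and it is compact and metrizable in the weak-$*$ topology. The Clarke
directional derivative, which is the support function of $\partial\cJ(u)$
\cite[Proposition 2.1.2]{Clarke}, is
\[
\cJ^\circ(u;h)=\limsup_{w\to u,\ t\downarrow0}\frac{\cJ(w+th)-\cJ(w)}{t}.
\]

\begin{definition}
A control $u\in\Cad$ is \emph{$B$-stationary} if $\cJ'(u;\cdot)\ge0$ on
$T_{\Cad}(u)$, and \emph{Clarke stationary} if $\cJ^\circ(u;\cdot)\ge0$ on
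$T_{\Cad}(u)$. It is \emph{weakly stationary} if, for some nonnegative
$\zeta\in L^\infty(\Omega)$,
\begin{equation}\label{VI}
\ip{p(u,\zeta)+\alpha u}{v-u}\ge0\ \text{ for all }v\in\Cad,
\qquad\text{that is,}\qquad u=P\bigl(-p(u,\zeta)/\alpha\bigr).
\end{equation}
It is \emph{$C$-stationary} if \eqref{VI} holds for some $\zeta\in Z(u)$.
\end{definition}

Both $\cJ'(u;\cdot)$ and $\cJ^\circ(u;\cdot)$ are continuous and positively
homogeneous, so it suffices to test them on $\Cad-u$. In particular, the gap
\eqref{gap} is nonnegative and vanishes exactly at $B$-stationary points.

The next lemma is the core of the paper. Each coefficient $\zeta\in Z(u)$
proposes a projected gradient step. Each step, in turn, determines the
coefficients that linearize the state equation exactly along it. We choose a
coefficient that is exact for its own step.

\begin{lemma}\label{lem:key}
For every $u\in\Cad$ there exists $\zeta\in Z(u)$ such that
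\begin{equation}\label{residual}
\alpha\,\bigl\|P\bigl(-p(u,\zeta)/\alpha\bigr)-u\bigr\|^2\le\theta(u).
\end{equation}
In particular, $B$-stationary points are $C$-stationary.
\end{lemma}

\begin{proof}
Let $y=S(u)$. For $\zeta\in Z(u)$ define
\[
h_\zeta:=P\bigl(-p(u,\zeta)/\alpha\bigr)-u,\qquad
z_\zeta:=S'(u;h_\zeta),\qquad
\Phi(\zeta):=\{\xi\in Z(u):\xi z_\zeta=N'(y;z_\zeta)\}.
\]
The set $\Phi(\zeta)$ is convex. It contains the function equal to
$\cN'_+(\cdot,y)$ on $\{z_\zeta\ge0\}$ and to $\cN'_-(\cdot,y)$ elsewhere. If
$\zeta_n\wstar\zeta$ and $\Phi(\zeta_n)\ni\xi_n\wstar\xi$, then
$z_{\zeta_n}\to z_\zeta$ in $L^2(\Omega)$ by Lemma~\ref{lem:basic}. Taking weak
limits in $\xi_nz_{\zeta_n}=N'(y;z_{\zeta_n})$ gives $\xi\in\Phi(\zeta)$. So
$\Phi$ has a closed graph, and hence a fixed point $\zeta$.

Write $h=h_\zeta$, $z=z_\zeta$ and $p=p(u,\zeta)$. Since $\zeta\in\Phi(\zeta)$,
we have $-\Delta z+\zeta z=h$. Together with \eqref{adjoint} this gives
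$\ip{y-g}{z}=\ip{p}{h}$. The variational inequality for $u+h=P(-p/\alpha)$,
tested with $u$, reads $\ip{p+\alpha u+\alpha h}{h}\le0$. Therefore
\[
-\theta(u)\le\cJ'(u;h)=\ip{p+\alpha u}{h}\le-\alpha\|h\|^2 . \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:limit}
Let $(u_k)\subset\Cad$ with $\theta(u_k)\to0$. Then a subsequence converges in
$L^2(\Omega)$ to a control $u^*\in\Cad$ that is both $C$-stationary and Clarke
stationary.
\end{proposition}

\begin{proof}
Choose $\zeta_k\in Z(u_k)$ by Lemma~\ref{lem:key}. Along a subsequence,
$u_k\rightharpoonup u^*\in\Cad$, $\zeta_k\wstar\zeta$, and
$S(u_k)\to y^*:=S(u^*)$ almost everywhere. By Lemma~\ref{lem:basic}(ii) and
\eqref{residual}, $u_k$ converges strongly to $P(-p(u^*,\zeta)/\alpha)$, which
must equal $u^*$.

Let $\hat\zeta_k(x)$ be the point of $\partial\cN(x,y^*(x))$ nearest to
$\zeta_k(x)$. By \eqref{nested}, for almost every $x$ the two agree for all
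large $k$. Dominated convergence then gives
$Z(u^*)\ni\hat\zeta_k\wstar\zeta$. Thus $\zeta\in Z(u^*)$, and $u^*$ is
$C$-stationary.

Finally, for $v\in\Cad$, the definition of $\cJ^\circ$ and
Lemma~\ref{lem:basic}(i) yield
\[
\cJ^\circ(u^*;v-u^*)\ge\limsup_{k\to\infty}\cJ'(u_k;v-u^*)
\ge\lim_{k\to\infty}\bigl(-\theta(u_k)-M\|u_k-u^*\|\bigr)=0 . \qedhere
\]
\end{proof}

\section{The descent algorithm and its convergence}\label{sec:algorithm}

\subsection{The algorithm}

Let $\Omega_{\cN}(u)$ be the set of $x\in\Omega$ for which $\cN(x,\cdot)$ is not
differentiable at $S(u)(x)$. At an iterate $u_k$ with state $y_k=S(u_k)$, the
search direction is obtained from the problem
\begin{equation}\label{sub}
\text{minimize}\quad\tfrac12q_k(h,h)+\ip{y_k-g}{z}+\alpha\ip{u_k}{h}
\quad\text{over }h\in\Cad-u_k,\ z\in H_0^1(\Omega),
\end{equation}
subject to
\begin{align}
z&=S'(u_k;h)
 &&\text{if }\mathfrak m(\Omega_{\cN}(u_k))=0,\label{exact}\\
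-\Delta z+D_\epsilon(y_k;z)&=h
 &&\text{if }\mathfrak m(\Omega_{\cN}(u_k))>0.\label{approx}
\end{align}
Here $h\mapsto\frac12q_k(h,h)$ is convex and differentiable with gradient
$Q_kh$, and $C_1\|h\|^2\le q_k(h,h)\le C_2\|h\|^2$ for fixed $C_1,C_2>0$.

In the second case, the algorithm of \cite{DHP} computes the solution together
with multipliers $p,\mu$ that satisfy the KKT system of
\cite[Section 4.2]{DHP}. With the parameter $\lambda=\alpha$, as in
\cite[Theorem 4.14]{DHP}, this system consists of \eqref{approx} and
\begin{equation}\label{KKT}
-\Delta p+\partial_zD_\epsilon(y_k;z)\,p=y_k-g,\qquad
Q_kh+p+\mu=-\alpha u_k,\qquad
u_k+h=P(u_k+h+\mu/\alpha).
\end{equation}
We have rewritten its last equation using
$w-Pw=\max(0,w-u_b)+\min(0,w-u_a)$.

When the line search fails, a \emph{robustification step} solves
\begin{equation}\label{robust}
\text{minimize}\quad J(y,u)\quad\text{over }(y,u)\in H_0^1(\Omega)\times\Cad,
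\quad\text{subject to }-\Delta y+\cN_\delta(\cdot,y)=u .
\end{equation}

\begin{algo}[{\cite[Algorithm 2]{DHP}}]\label{alg}
Choose $u_0\in\Cad$, $\epsilon,\delta>0$, $0<\tau_{\min}<\bar\tau\le1$ and
$c,\tilde c,c_1,c_2,\nu\in(0,1)$. For $k=0,1,2,\dots$ proceed as follows.
\begin{itemize}
\item[]\emph{Step 1.} Compute a minimizer $(h_k,z_k)$ of \eqref{sub}, together
with multipliers satisfying \eqref{KKT} if the constraint is \eqref{approx}.
Stop if $h_k=0$.
\item[]\emph{Step 2.} If $\cJ'(u_k;h_k)\ge0$, replace $\epsilon$ by
$c_1\epsilon$ and repeat Step 1. (Comparison with $h=0$ shows that this cannot
happen under \eqref{exact}.)
\item[]\emph{Step 3.} Replace $\epsilon$ by $c_1\epsilon$. Look for the largest
$\tau_k\in\{\bar\tau,c\bar\tau,c^2\bar\tau,\dots\}$ with
\begin{equation}\label{armijo}
\cJ(u_k+\tau_kh_k)\le\cJ(u_k)+\nu\tau_k\cJ'(u_k;h_k),\qquad
\tau_k\ge\min\{\tau_{\min},\tilde c\|h_k\|\}.
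\end{equation}
\item[]\emph{Step 4.} If it exists, set $u_{k+1}=u_k+\tau_kh_k$. Otherwise let
$u_{k+1}$ be the control of a minimizer of \eqref{robust}, and replace $\delta$
by $c_2\delta$.
\end{itemize}
\end{algo}

\begin{remark}\label{rem:reading}
We have omitted the initial guess that \cite{DHP} supplies to the subproblem
solver, and we have made the following points explicit.
\begin{enumerate}
\item[(a)] To solve a minimization problem means to find a global minimizer.
This is the meaning in \cite[Propositions 4.5, 4.8 and Lemma 4.9]{DHP}. The
theorem is false for mere KKT points; see Example~\ref{ex:KKT}.
\item[(b)] In \cite{DHP}, constraint \eqref{exact} is written as
$-\Delta z+D_0(y_k)z=h$, where $D_0$ is the formal derivative of the network
with $\sigma'(0):=0$. The analysis there identifies the two. They agree if no
neuron has zero input on a set of positive measure. Otherwise they may differ,
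and the theorem can fail for $D_0$; see Example~\ref{ex:D0}.
\item[(c)] The subproblem is first posed in \cite{DHP} over $T_{\Cad}(u_k)$, but
its KKT system imposes $u_k+h\in\Cad$, which keeps the iterates admissible. Our
proof also applies to minimizers over the larger set $T_{\Cad}(u_k)$, provided
that the iterates stay in $\Cad$.
\item[(d)] An accepted step satisfies both inequalities in \eqref{armijo}, as in
the proof of \cite[Proposition 4.13]{DHP}.
\end{enumerate}
\end{remark}

\subsection{Convergence analysis}

One inequality links the algorithm to the gap. Put $a_k:=-\cJ'(u_k;h_k)$. Set
$\rho_k:=0$ if $h_k$ was computed under \eqref{exact}, and
$\rho_k:=\omega(\epsilon)$ if it was computed under \eqref{approx} with
parameter $\epsilon$.

\begin{lemma}\label{lem:model}
There is a constant $C$, independent of $k$, such that
\begin{equation}\label{model}
t\,\theta(u_k)\le a_k+C(t^2+\rho_k)\qquad\text{for all }t\in(0,1].
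\end{equation}
\end{lemma}

\begin{proof}
By \eqref{uniform} and Lemma~\ref{lem:stability}(ii), every $h\in\Cad-u_k$
belongs to a feasible pair $(h,z)$ of \eqref{sub}, and every feasible pair
satisfies $\|z-S'(u_k;h)\|\le C\rho_k$. The minimality of $(h_k,z_k)$ therefore
gives
\[
-a_k\le\tfrac12q_k(h_k,h_k)+\cJ'(u_k;h_k)
\le\tfrac12q_k(h,h)+\cJ'(u_k;h)+C\rho_k .
\]
Take $h=t(v-u_k)$ with $v\in\Cad$, so that $q_k(h,h)\le Ct^2$, and take the
infimum over $v$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(u_k)$ be generated by Algorithm~\ref{alg} for problem \eqref{P}, with the
conventions of Remark~\ref{rem:reading}.
\begin{enumerate}
\item[(1)] Suppose that the algorithm stops with $h_k=0$. If
$\mathfrak m(\Omega_{\cN}(u_k))=0$, then $u_k$ is $B$-stationary. Otherwise there
is $p\in H_0^1(\Omega)$ such that
\begin{equation}\label{finite}
\begin{gathered}
-\Delta y_k+\cN(\cdot,y_k)=u_k,\qquad -\Delta p+\chi_\epsilon p=y_k-g,\\
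\ip{p+\alpha u_k}{h}\ge0\quad\text{for all }h\in T_{\Cad}(u_k),
\end{gathered}
\end{equation}
where $\chi_\epsilon=\partial_zD_\epsilon(y_k;z_k)$ and
$-\Delta z_k+D_\epsilon(y_k;z_k)=0$.
\item[(2)] Suppose that the sequence is infinite, with finitely many
robustification steps. Then every subsequence has a further subsequence that
converges in $L^2(\Omega)$ to a control $u^*\in\Cad$ such that
\begin{enumerate}
\item[(i)] $\cJ^\circ(u^*;h)\ge0$ for all $h\in T_{\Cad}(u^*)$, and
\item[(ii)] $u^*$ is $C$-stationary, and in particular weakly stationary.
\end{enumerate}
\item[(3)] Suppose that there are infinitely many robustification steps. Then a
subsequence converges in $L^2(\Omega)$ to a global minimizer of $\cJ$ over
$\Cad$, and this limit is $C$-stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In the first case $a_k=\rho_k=0$. Then \eqref{model} gives
$\theta(u_k)\le Ct$ for all $t\in(0,1]$, so $\theta(u_k)=0$. In the second case,
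note that $Q_k0=0$, because $0$ minimizes $q_k(h,h)$. For $h=0$, the last two
equations of \eqref{KKT} thus give $u_k=P(-p/\alpha)$, which is the inequality
in \eqref{finite}. The remaining assertions are the state equation,
\eqref{approx}, and the first equation of \eqref{KKT}.

(2) For all large $k$ the step is accepted, and $0<a_k\le M\|h_k\|$ by Step 2
and Lemma~\ref{lem:basic}(i). Hence \eqref{armijo} implies
\[
0<\nu a_k\min\{\tau_{\min},\tilde c\,a_k/M\}\le\cJ(u_k)-\cJ(u_{k+1}).
\]
As $\cJ\ge0$, the right-hand side is summable, so $a_k\to0$. Step 3 ensures that
$\rho_k\to0$. Now \eqref{model} gives $\limsup_k\theta(u_k)\le Ct$ for every
$t\in(0,1]$. Thus $\theta(u_k)\to0$, and Proposition~\ref{prop:limit} applies to
every subsequence.

(3) Let $(v_l)$ be the iterates produced by the robustification steps, with
parameters $\delta_l\to0$. By \eqref{uniform} and Lemma~\ref{lem:stability}(ii),
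every $u\in\Cad$ belongs to a feasible pair $(y,u)$ of \eqref{robust}, and every
feasible pair satisfies $\|y-S(u)\|\le C\omega(\delta_l)$. So $J(y,u)-\cJ(u)$
tends to zero uniformly over these pairs, and minimality gives
$\cJ(v_l)\to\inf_{\Cad}\cJ$.

Along a subsequence, $v_l\rightharpoonup u^*\in\Cad$ and $S(v_l)\to S(u^*)$. By
weak lower semicontinuity of the norm, $u^*$ minimizes $\cJ$ over $\Cad$. Then
$\cJ(v_l)\to\cJ(u^*)$ forces $\|v_l\|\to\|u^*\|$, so the convergence is strong.
A minimizer has $\theta(u^*)=0$, and is $C$-stationary by Lemma~\ref{lem:key}.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem 4.14]{DHP}. There, (2)(i) is
asserted along subsequences with $\mathfrak m(\Omega_{\cN}(u_k))=0$, and weak
stationarity along those with $\mathfrak m(\Omega_{\cN}(u_k))>0$. In (2) and (3)
the states converge in $H_0^1(\Omega)$, by \eqref{stab}. Since $\Cad$ is bounded
in $L^\infty(\Omega)$, the controls converge in every $L^r(\Omega)$ with
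$2\le r<\infty$. The proof is therefore unchanged if $T_{\Cad}$ and $\cJ^\circ$
are formed in such a space.

Inequality \eqref{model} also shows that the loop in Step 2 is finite unless
$u_k$ is $B$-stationary. Indeed, if $\theta(u_k)>0$, fix $t$ with
$t\theta(u_k)>Ct^2$. Then $a_k>0$ once $\epsilon$ is small enough.

\subsection{Examples concerning the formulation of the algorithm}

We now justify items (a) and (b) of Remark~\ref{rem:reading}. Both examples
exploit the known fact that formal derivatives of a network depend on its
representation; see \cite{BP} and \cite[Remark 4.11]{DHP}.

Let $\sigma_\epsilon$ vanish on $(-\infty,0]$, like the smoothing in
\cite[Section 5.1]{DHP}. Take $0\le\phi\in C_c^\infty(\Omega)$ with $\phi\ne0$,
a number $\gamma\ge0$, and
\[
g=\Delta\phi+\gamma\phi,\qquad u_a=-\mathbf 1_{\{\phi=0\}},\qquad u_b=1 .
\]
Both networks below vanish at zero, so $S(0)=0$. If $u=0$ satisfies \eqref{VI},
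then $p=p(0,\zeta)$ is nonnegative and vanishes on $\{\phi=0\}$. Testing
\eqref{adjoint} with a cutoff function equal to one near the support of $\phi$
gives
\begin{equation}\label{obstruction}
\int_\Omega\zeta p\,dx=-\gamma\int_\Omega\phi\,dx .
\end{equation}

\begin{example}\label{ex:D0}
Let $\gamma=0$, $\cN(t)=\sigma(t)-\sigma(-t)=t$ and $u_0=0$. Then
$\Omega_{\cN}(u_0)$ is empty and $Z(u_0)=\{1\}$. If $u_0$ were $C$-stationary,
\eqref{obstruction} would give $p=0$ and hence $g=0$, which is false. By
Lemma~\ref{lem:key}, $u_0$ is not $B$-stationary either. However, $D_0(0)=0$.
With this derivative, the objective of \eqref{sub} becomes
$\frac12q_0(h,h)+\ip{\phi}{h}$, whose minimizer is $h_0=0$. So assertion (1)
would fail.

Moreover, $\cN_\delta(0)=\cN_\delta'(0)=0$. Hence $(y,u)=(0,0)$, with adjoint
state $\phi$, is a KKT point of \eqref{robust} for every $\delta$. Limits of
such points thus need not be $C$-stationary.
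\end{example}

\begin{example}\label{ex:KKT}
Let $\gamma>0$ be smaller than the first Dirichlet eigenvalue of $-\Delta$, and
represent the function $\sigma$ by the network
\[
\cN(t)=\sigma(t)+\gamma\bigl(\sigma(t)-\sigma(-t)-\sigma(t+1)+\sigma(-t-1)+1\bigr).
\]
Choose a nonzero $\psi\in C_c^\infty(\Omega)$ with $0\le\psi<1$ and
$|\Delta\psi|\le1$, whose support is disjoint from that of $\phi$. Put
$\chi=-\gamma\mathbf 1_{\{\psi=0\}}$, $G=(-\Delta+\chi)^{-1}$ and
$q_k(h,h)=\|Gh\|^2+\alpha\|h\|^2$.

Suppose that $u_k=s\Delta\psi$ with $0<s\le1$. Then $y_k=-s\psi=Gu_k$, and
$\Omega_{\cN}(u_k)=\{\psi=0\}$ has positive measure. For $(h,z)=(-u_k,-y_k)$ we
have
\[
D_\epsilon(y_k;z)=0,\qquad \partial_zD_\epsilon(y_k;z)=\chi,\qquad
Q_kh=-Gy_k-\alpha u_k .
\]
So \eqref{approx} and \eqref{KKT} hold with $p=Gy_k+\phi$ and $\mu=-\phi$. Since
\[
\cJ(s\Delta\psi)=\cJ(0)+\tfrac{s^2}{2}\bigl(\|\psi\|^2+\alpha\|\Delta\psi\|^2\bigr),
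\]
$h$ is a descent direction, and for $\bar\tau=\nu=\frac12$ the first trial step
is accepted. If Step 1 were allowed to return arbitrary KKT points, the
algorithm could therefore generate $u_k=2^{-k}\Delta\psi\to0$ without
robustification. By \eqref{obstruction}, this limit is not even weakly
stationary.
\end{example}

\section{Conclusion}

With globally solved subproblems and the exact derivative at smooth iterates,
the convergence of the algorithm of \cite{DHP} rests on two inequalities.
Inequality \eqref{model} bounds the gap $\theta$ in terms of the predicted
decrease and the smoothing error. Inequality \eqref{residual} bounds the
$C$-stationarity residual in terms of the gap. The second does not involve the
algorithm, so Proposition~\ref{prop:limit} applies to any method for \eqref{P}
with admissible iterates whose gaps tend to zero.

\begin{thebibliography}{99}

\bibitem{Barbu}
V.~Barbu, \emph{Optimal Control of Variational Inequalities}, Research Notes in
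Mathematics 100, Pitman, 1984.

\bibitem{BP}
J.~Bolte and E.~Pauwels, Conservative set valued fields, automatic
differentiation, stochastic gradient methods and deep learning,
\emph{Math. Program.} 188 (2021), 19--51.

\bibitem{CCMW}
C.~Christof, C.~Clason, C.~Meyer and S.~Walther, Optimal control of a non-smooth
semilinear elliptic equation, \emph{Math. Control Relat. Fields} 8 (2018),
247--276.

\bibitem{Clarke}
F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.

\bibitem{DHP}
G.~Dong, M.~Hinterm\"uller and K.~Papafitsoros, A descent algorithm for the
optimal control of ReLU neural network informed PDEs based on approximate
directional derivatives, arXiv:2210.07900, 2022. Numbering refers to this
preprint.

\bibitem{DHPV}
G.~Dong, M.~Hinterm\"uller, K.~Papafitsoros and K.~V\"olkner, First-order
conditions for the optimal control of learning-informed nonsmooth PDEs,
arXiv:2206.00297, 2022.

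\bibitem{Fan}
K.~Fan, Fixed-point and minimax theorems in locally convex topological linear
spaces, \emph{Proc. Nat. Acad. Sci. U.S.A.} 38 (1952), 121--126.

\bibitem{FW}
M.~Frank and P.~Wolfe, An algorithm for quadratic programming,
\emph{Naval Res. Logist. Quart.} 3 (1956), 95--110.

\bibitem{Glicksberg}
I.~L. Glicksberg, A further generalization of the Kakutani fixed point theorem,
with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3
(1952), 170--174.

\bibitem{Harder}
F.~Harder, New stationarity conditions between strong and M-stationarity for
mathematical programs with complementarity constraints, arXiv:2109.01623, 2021.

\bibitem{HS}
M.~Hinterm\"uller and T.~Surowiec, A bundle-free implicit programming approach
for a class of elliptic MPECs in function space, \emph{Math. Program.} 160
(2016), 271--305.

\end{thebibliography}

\end{document}
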